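# Verifying the Eigengap Assumption of Multiple Kernel Clustering: From a Few Kernels to All Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theory of multiple kernel clustering (MKC) assumes that the leading eigenvalues stay separated for *every* combination of the base kernels. However, the evidence offered for this assumption comes from single kernels. In this paper, we ask how many kernels must be examined at a time to establish it. We prove that the smallest eigengap over mixtures of $r$ kernels is within $12/r$ of the smallest eigengap over all mixtures, for any number of kernels, samples and clusters. Standard sparse approximation gives only $\mathcal O(1/\sqrt r)$. For a fixed cluster number, our rate is optimal even for Gaussian kernels. When the leading eigenvalues are bounded below, the constant $12$ improves to $1+o(1)$, which cannot be lowered in general. As a consequence, the smallest eigengap of $m$ kernels can be estimated to accuracy $\varepsilon$ with $(m/\varepsilon)^{\mathcal O(1/\varepsilon)}$ eigen-decompositions. We show that this exponent is optimal under Gap-ETH, and that deciding the assumption exactly is $\forall\mathbb R$-complete.

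## 1 Introduction

Multiple kernel clustering combines $m$ base kernels with learned weights and embeds the data by the top $K$ eigenvectors of the combination. Liang *et al.* [1] extend this embedding to out-of-sample points and analyze its stability, with SimpleMKKM [2] as the main example. The weights depend on the data, so their multiple kernel results (Theorems 5.4 and 5.5 and Corollary 5.6 in [1]) require the first $K$ eigengaps to be bounded below for all weights. The later consistency theory [3] also rests on eigengap assumptions.

The experiments that support the assumption [1, Section B.4] inspect one kernel at a time. This is not enough, since two kernels with large gaps can have a mixture with no gap. One could go on to pairs, then triples, and so on. *When can one stop?*

Two features make this question difficult. The eigengap is neither convex nor concave in the weights, and its curvature is unbounded near the points where it closes. Moreover, a mixture of $r$ kernels can approximate a general mixture only to accuracy $1/\sqrt r$. We therefore do not approximate the mixture. We remove kernels one by one while controlling only the two eigenvalues that border the gap.

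We obtain three results.

1) Examining $\mathcal O(1/\gamma)$ kernels at a time certifies a gap of order $\gamma$ for all weights. Existing tools require $\mathcal O(1/\gamma^2)$.

2) For fixed $K$, order $1/\gamma$ is necessary. Under a lower bound on the $K$-th eigenvalue, we also identify the best leading coefficient that holds for all $K$.

3) We determine the complexity of checking the assumption, both exactly and approximately.

Sections 2 and 3 cover notation and earlier work. Section 4 formulates the problem and the test, and Section 5 states the guarantees. Section 6 gives the extremal examples, and Section 7 concludes. The proofs are in the appendix.

## 2 Notations

Let $\mathbf K_1,\dots,\mathbf K_m$ be positive semidefinite $n\times n$ kernel matrices with diagonal entries at most $1$, and let $K<n$. Put $\mathbf A_p=\mathbf K_p/n$. Our upper bounds use only $\mathbf A_p\succeq0$ and $\operatorname{Tr}\mathbf A_p\le1$. For $\mathbf h\in\mathbb R^m$, write $\mathbf A(\mathbf h)=\sum_ph_p\mathbf A_p$.

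The probability simplex is $\triangle$, and $\triangle_r$ is the set of its points with at most $r$ nonzero entries. For $\mathbf w\in\triangle$, the eigenvalues of $\mathbf A(\mathbf w)$ are $\lambda_1(\mathbf w)\ge\lambda_2(\mathbf w)\ge\cdots$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Related Work

We know of no earlier study of this question. Two lines of work are closest to it.

**Sparse Convex Combinations.** Maurey's sampling argument [4] replaces $\mathbf w$ by some $\mathbf w'\in\triangle_r$ with $\|\mathbf A(\mathbf w')-\mathbf A(\mathbf w)\|_F\le r^{-1/2}$. Combined with enumeration as in Barman [5], it yields a test of cost $m^{\mathcal O(1/\varepsilon^2)}$. This is the best dimension-free bound that we know from the literature. Spectral sparsification [6] needs a number of terms that grows with the dimension. The rate $1/r$ is known for quadratic and smooth convex objectives [7, 8], but it requires a curvature bound, which the eigengap lacks.

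Our proof borrows the idea of moving in a constrained subspace until a coordinate vanishes. This idea goes back to Carathéodory and to Beck and Fiala [9]. Lau *et al.* [10] use such walks, along directions of small second-order cost, for spectral sparsification.

**Eigenvalue Coalescence.** Lax [11] and Friedland *et al.* [12] study when a linear space of symmetric matrices must contain a multiple eigenvalue. Pataki [13] shows that optimizing eigenvalue sums tends to create multiplicities. Andreotti *et al.* [14] measure the stability of spectral clustering by the smallest change of edge weights that closes the gap. These works do not bound the number of matrices needed to exhibit a small gap in a convex hull.

## 4 Framework

### 4.1 The Uniform Eigengap

Define
$$g_k(\mathbf w)=\lambda_k(\mathbf w)-\lambda_{k+1}(\mathbf w),\qquad g=\min_{k\le K}g_k,\qquad \Gamma=\min_{\triangle}g,\qquad \Gamma_r=\min_{\triangle_r}g .$$
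Thus $\Gamma_1\ge\Gamma_2\ge\cdots\ge\Gamma_m=\Gamma$.

In [1], the combined kernel is $\mathbf K_{\boldsymbol\alpha}=\sum_p\alpha_p^2\mathbf K_p$ with $\boldsymbol\alpha\in\triangle$. We have $\mathbf K_{\boldsymbol\alpha}/n=\|\boldsymbol\alpha\|^2\mathbf A(\mathbf w)$ for $w_p=\alpha_p^2/\|\boldsymbol\alpha\|^2$, and the scalar factor does not affect the eigenvectors. So $\Gamma$ is the scale-free form of the gap assumed there, and the best constant $c_1$ of [1] lies in $[\Gamma/m,\Gamma]$. A positive $\Gamma$ also supplies the required lower bound on $\lambda_K$, since $\lambda_K\ge g_K$. Inspecting single kernels measures only $\Gamma_1$.

### 4.2 The Proposed Test

---

**Algorithm 1** Uniform eigengap test

**Require:** Kernel matrices $\{\mathbf K_p\}_{p=1}^m$; cluster number $K$; accuracy $\varepsilon\in(0,1/2)$.

1. Set $r=\lceil24/\varepsilon\rceil$ and $N=\lceil4r/\varepsilon\rceil$.
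2. Compute $g(\mathbf w)$ for every $\mathbf w\in\triangle_r$ whose entries are multiples of $1/N$.

**Ensure:** The smallest value $\widehat\Gamma$ found.

---

The test performs $(m/\varepsilon)^{\mathcal O(1/\varepsilon)}$ eigen-decompositions.

## 5 Theoretical Analysis

### 5.1 From a Few Kernels to All Kernels

We begin with an exact statement. If the kernels span $\varrho$ dimensions, Carathéodory's theorem needs about $\varrho^2/2$ of them to reproduce a mixture. A linear number is enough to reproduce the smallest gap.

**Proposition 5.1.** *Let $\varrho=\max\{K+1,\operatorname{rank}\sum_p\mathbf A_p\}$. Then $\Gamma_{\varrho+1}=\Gamma$.*

Kernel matrices usually have full rank. Our main theorem removes the dependence on the dimension.

**Theorem 5.2.** *For every $k<n$, $r\ge1$ and $\mathbf w\in\triangle$, there is $\mathbf w'\in\triangle_r$, supported within the support of $\mathbf w$, such that $g_k(\mathbf w')\le g_k(\mathbf w)+12/r$. In particular,*
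$$\Gamma_r-\frac{12}{r}\le\Gamma\le\Gamma_r .$$

**Corollary 5.3.** *If every mixture of at most $\lceil24/\gamma\rceil$ kernels has its first $K$ eigengaps at least $\gamma$, then $\Gamma\ge\gamma/2$. Moreover, Algorithm 1 satisfies $\Gamma\le\widehat\Gamma\le\Gamma+\varepsilon$.*

**Remark 1.** Theorem 5.2 assumes no eigenvalue decay and no bound on multiplicities. It treats each $k$ separately, so it also applies to analyses that need only the $K$-th gap.

We next refine the constant. Let
$$\mu=\min_{\mathbf w\in\triangle}\lambda_K(\mathbf w),\qquad T=\max_{\mathbf w\in\triangle}\sum_{j>K+1}\lambda_j(\mathbf w)\le1-K\mu .$$
The quantity $T$ is the relaxed kernel $k$-means objective with $K+1$ clusters, taken at the worst weights.

**Theorem 5.4.** *There is an absolute constant $C$ such that, whenever $\mu>0$,*
$$\Gamma_r-\Gamma\le\frac{T+C(\mu^2r)^{-1/4}}{r}.$$

### 5.2 The Complexity of Verification

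The class $\forall\mathbb R$ consists of the problems that reduce to the universal theory of the reals. It contains coNP.

**Theorem 5.5.** *For every fixed $K\ge1$, deciding whether $\Gamma>0$ for rational kernel matrices with unit diagonal is $\forall\mathbb R$-complete.*

For approximation we use the Gap Exponential Time Hypothesis (Gap-ETH) [15, 16] in its standard bounded-occurrence form. It asserts that there are constants $\delta,\beta>0$ and $B$ with the following property. Consider 3-CNF formulas with $M$ clauses and at most $B$ occurrences of each variable. No $\mathcal O(2^{\beta M})$-time algorithm distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

**Theorem 5.6.** *Assume Gap-ETH and fix $K\ge1$. For no function $f$ can $\Gamma$ be estimated within $\varepsilon$ in time $f(\varepsilon)(mn)^{o(1/\varepsilon)}$, even for kernel matrices with unit diagonal.*

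**Remark 2.** Under this hypothesis, the exponent of Algorithm 1 is optimal up to a constant factor among all algorithms, including those that do not enumerate mixtures.

## 6 Examples

In place of experiments, we give two explicit families. In both, the views share some binary attributes, and each view also sees its own noisy copy of one further attribute. Mixing more views averages out the noise and lowers one eigenvalue until it meets the next.

### 6.1 Gaussian Kernels

**Theorem 6.1.** *For all integers $K\ge2$ and $r\ge K/4$, there is a dataset with $2r$ views in $\mathbb R^K$ whose Gaussian kernels satisfy*
$$\Gamma_r\ge\frac1{42Kr}\qquad\text{and}\qquad\Gamma=0 .$$

Hence a gap $\gamma$ on all mixtures of $\Omega(1/(K\gamma))$ kernels does not exclude an exact tie.

### 6.2 The Leading Constant

The next family consists of centered kernels with $K=1$. This is the case of splitting the data in two by the leading eigenvector.

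**Theorem 6.2.** *Let $K=1$, let $a\in(0,1/2)$ be rational, and let $m\ge2$. Put $b=(1-2a)m/(m+1)$. There are $m$ kernel matrices with unit diagonal such that $\varrho=m+1$, $\mu\ge a$, $T\le b$, $\Gamma=0$, and*
$$\Gamma_r\ge\min\{b(1/r-1/m),\,a^2\}\qquad\text{for all }r<m .$$

**Remark 3.** Taking $m=r^2\to\infty$ shows that the coefficient $T$ in Theorem 5.4 cannot be lowered. Taking also $a\asymp r^{-1/4}$ makes both bounds equal to $(1+o(1))/r$. Taking $r=m-1$ shows that Proposition 5.1 fails with $\varrho-2$ in place of $\varrho+1$.

## 7 Conclusions and Future Work

For a fixed cluster number, certifying a uniform eigengap of order $\gamma$ requires examining $\Theta(1/\gamma)$ kernels at a time. Under Gap-ETH, the resulting test has the optimal exponent. The result matters for large banks of kernels, since a handful of views can simply be examined together.

Two questions remain. First, our upper bound is independent of $K$, while the lower bound decays as $1/K$, and we do not know the true dependence. Second, without a lower bound on $\lambda_K$, we only know that the best constant lies between $1$ and $12$.

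## References

[1] W. Liang, X. Liu, Y. Liu, S. Zhou, J.-J. Huang, S. Wang, J. Liu, Y. Zhang, E. Zhu. Stability and generalization of kernel clustering: from single kernel to multiple kernel. *NeurIPS*, 2022.

[2] X. Liu. SimpleMKKM: simple multiple kernel k-means. *IEEE TPAMI*, 2023.

[3] W. Liang, X. Liu, Y. Liu, C. Ma, Y. Zhao, Z. Liu, E. Zhu. Consistency of multiple kernel clustering. *ICML*, 2023.

[4] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[5] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[6] M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.

[7] I. Bomze, E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.*, 2002.

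[8] K. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms*, 2010.

[9] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[10] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.

[11] P. Lax. The multiplicity of eigenvalues. *Bull. Amer. Math. Soc.*, 1982.

[12] S. Friedland, J. Robbin, J. Sylvester. On the crossing rule. *Comm. Pure Appl. Math.*, 1984.

[13] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

[14] E. Andreotti, D. Edelmann, N. Guglielmi, C. Lubich. Measuring the stability of spectral clustering. arXiv:1903.05193.

[15] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

[16] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

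[17] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

## A Proofs

In Sections A.1–A.3, $\mathbf v_1,\mathbf v_2,\dots$ are orthonormal eigenvectors of $\mathbf A=\mathbf A(\mathbf w)$ at the current point $\mathbf w$, with eigenvalues $\lambda_j=\lambda_j(\mathbf w)$. A *move* is a vector $\mathbf h$ supported within the support of $\mathbf w$ and satisfying $\sum_ph_p=0$. We write $\mathbf E=\mathbf A(\mathbf h)$. The Courant–Fischer theorem gives two facts.

- **(U)** $\lambda_k(\mathbf w+\mathbf h)$ is at most the largest eigenvalue of the compression of $\mathbf A+\mathbf E$ to $\operatorname{span}\{\mathbf v_j:j\ge k\}$.
- **(L)** $\lambda_{k+1}(\mathbf w+\mathbf h)$ is at least the smallest eigenvalue of its compression to $\operatorname{span}\{\mathbf v_j:j\le k+1\}$.

### A.1 Proof of Proposition 5.1

*Proof.* Restrict all matrices to a $\varrho$-dimensional space containing their ranges. Fix $k\le K$ and $\theta>\min_\triangle g_k$. Let $\mathbf w$ maximize $\|\mathbf w\|^2$ on the compact set $\{\mathbf w\in\triangle:g_k(\mathbf w)\le\theta\}$.

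Suppose that $\mathbf w$ has more than $\varrho+1$ nonzero entries. Then there is a move $\mathbf h\ne0$ with
$$\mathbf v_j^\top\mathbf E\mathbf v_{k+1}=0\ \ (j<k),\qquad \mathbf v_j^\top\mathbf E\mathbf v_k=0\ \ (j>k),\qquad \mathbf v_k^\top\mathbf E\mathbf v_k=\mathbf v_{k+1}^\top\mathbf E\mathbf v_{k+1}=:c,$$
because together with $\sum_ph_p=0$ these are $\varrho+1$ equations.

We claim that $g_k(\mathbf w+t\mathbf h)\le\theta$ for all small $|t|$. If $g_k(\mathbf w)=0$, this follows from continuity. Otherwise, for small $|t|$, $\mathbf v_k$ is the top eigenvector of the compression in (U), and $\mathbf v_{k+1}$ is the bottom eigenvector of the compression in (L). Their eigenvalues are $\lambda_k+ct$ and $\lambda_{k+1}+ct$, which proves the claim.

One of $\mathbf w\pm t\mathbf h$ has larger norm than $\mathbf w$, a contradiction. Hence $\min_{\triangle_{\varrho+1}}g_k\le\theta$. Let $\theta\downarrow\min_\triangle g_k$ and minimize over $k$. $\square$

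### A.2 Proofs of Theorem 5.2 and Corollary 5.3

We need the following lemma, which removes a kernel at small quadratic cost.

**Lemma A.1.** *Let $\mathbf w\in\triangle$, and let $\mathcal V$ be a linear space of moves of dimension at least $D>0$. Let $q$ be a positive semidefinite quadratic form with diagonal entries $q_{pp}$, and put $S=\sum_pw_p\sqrt{q_{pp}}$. Then there is $\mathbf h\in\mathcal V$ such that $\mathbf w+\mathbf h\in\triangle$ has strictly smaller support than $\mathbf w$, and $q(\mathbf h)\le S^2/D^2$.*

*Proof.* Work on the support of $\mathbf w$. By adding $\epsilon\|\mathbf h\|^2$ to $q$ and using compactness, we may assume that all $q_{pp}>0$.

Put $s_p=w_p\sqrt{q_{pp}}$ and substitute $h_p=w_px_p/\sqrt{s_p}$. In the variables $\mathbf x$, the matrix $\mathbf Q$ of the form has $Q_{pp}=s_p$, so $\operatorname{Tr}\mathbf Q=S$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal V$ in these variables. By the Cauchy–Schwarz inequality,
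$$\sum_p\sqrt{s_p(\boldsymbol\Pi\mathbf Q\boldsymbol\Pi)_{pp}}\le\sqrt{S\operatorname{Tr}(\boldsymbol\Pi\mathbf Q\boldsymbol\Pi)}\le S,\qquad\text{while}\qquad\sum_p\Pi_{pp}\ge D .$$
So some $p$ has $\Pi_{pp}>0$ and $s_p(\boldsymbol\Pi\mathbf Q\boldsymbol\Pi)_{pp}/\Pi_{pp}^2\le S^2/D^2$.

Let $\mathbf x$ be the $p$-th column of $\boldsymbol\Pi$ multiplied by $-\sqrt{s_p}/\Pi_{pp}$. The corresponding move has $h_p=-w_p$ and $q(\mathbf h)\le S^2/D^2$. Replace it by $t\mathbf h$, where $t\in(0,1]$ is the first time at which a coordinate of $\mathbf w+t\mathbf h$ vanishes. $\square$

*Proof of Theorem 5.2.* We show that a point $\mathbf w$ with support size $s\ge2$ can be moved to a point $\mathbf w+\mathbf h$ of smaller support with
$$g_k(\mathbf w+\mathbf h)\le\max\Big\{\frac{12}{s-1},\ g_k(\mathbf w)+\frac{12}{s-1}-\frac{12}{s}\Big\}.\tag{1}$$
This suffices. By induction, the gap after a step from support size $s$ is at most the initial gap plus $12/(s-1)$. We stop once the support has size at most $r$, so every step has $s-1\ge r$.

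*Case 1: $g_k(\mathbf w)\le10/(s-1)$.* Apply Lemma A.1 to the space of all moves, with $q(\mathbf h)=\|\mathbf E\|_F^2$. Here $S\le1$ and $D=s-1$, so $\|\mathbf E\|\le1/(s-1)$. By Weyl's inequality, the new gap is at most $12/(s-1)$.

*Case 2: $g_k(\mathbf w)>10/(s-1)$.* Put $\lambda=\lambda_k$, so that $\lambda\ge g_k(\mathbf w)>10/s$. Let $d\ge k$ be the number of eigenvalues exceeding $\lambda/4$. The trace bound gives $\lambda+(d-1)\lambda/4\le1$, and hence
$$d+3\le4/\lambda<2s/5 .$$
Let $\mathcal V$ consist of the moves that satisfy
$$\mathbf v_j^\top\mathbf E\mathbf v_{k+1}=0\quad(j\le k+1),\qquad \mathbf v_j^\top\mathbf E\mathbf v_k=0\quad(k\le j\le d).\tag{2}$$
Counting $\sum_ph_p=0$, there are $d+3$ equations, so $\dim\mathcal V\ge3s/5$. Take
$$q(\mathbf h)=\|\mathbf E\mathbf v_k\|^2/\lambda+\|\mathbf E\|_F^2/4 .$$
Since $\mathbf A_p^2\preceq\mathbf A_p$,
$$S^2\le\sum_pw_pq_{pp}\le\frac1\lambda\sum_pw_p\mathbf v_k^\top\mathbf A_p\mathbf v_k+\frac14=\frac54 .$$
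Lemma A.1 gives a move with $q(\mathbf h)\le\frac54\cdot\frac{25}{9s^2}<\frac7{2s^2}$. Therefore
$$\|\mathbf E\mathbf v_k\|^2\le\frac{7\lambda}{2s^2},\qquad\|\mathbf E\|\le\frac{\sqrt{14}}s<\frac38g_k(\mathbf w)\le\frac38\lambda .\tag{3}$$

We first bound the lower eigenvalue. By (2), the compression in (L) is block diagonal. One block is the number $\lambda_{k+1}$. The eigenvalues of the other are at least $\lambda-\|\mathbf E\|>\lambda_{k+1}$. Thus $\lambda_{k+1}(\mathbf w+\mathbf h)\ge\lambda_{k+1}$.

We then bound the upper eigenvalue. Write a unit vector in the space of (U) as $\mathbf z=\zeta\mathbf v_k+\mathbf z_1+\mathbf z_2$, where $\mathbf z_1$ collects the indices $k<j\le d$ and $\mathbf z_2$ the indices $j>d$. By (2) and (3),
$$
\begin{aligned}
\mathbf z^\top(\mathbf A+\mathbf E)\mathbf z-\lambda
&\le2\|\mathbf E\mathbf v_k\|\|\mathbf z_2\|-\big(g_k(\mathbf w)-\|\mathbf E\|\big)\|\mathbf z_1\|^2-\big(\tfrac34\lambda-\|\mathbf E\|\big)\|\mathbf z_2\|^2\\
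&\le2\|\mathbf E\mathbf v_k\|\|\mathbf z_2\|-\tfrac38\lambda\|\mathbf z_2\|^2
\le\frac{8\|\mathbf E\mathbf v_k\|^2}{3\lambda}\le\frac{28}{3s^2}.
\end{aligned}
$$
So the gap grows by less than $12/(s(s-1))$, which proves (1). $\square$

*Proof of Corollary 5.3.* The first claim is immediate from Theorem 5.2. For the second, every point of $\triangle_r$ is within $\ell_1$ distance $r/N\le\varepsilon/4$ of a point examined by the algorithm. By Weyl's inequality, $g$ is $2$-Lipschitz in $\ell_1$. Hence $\Gamma\le\widehat\Gamma\le\Gamma_r+\varepsilon/2\le\Gamma+\varepsilon$. $\square$

### A.3 Proof of Theorem 5.4

*Proof.* All implied constants are absolute. By Theorem 5.2, we may assume that $(\mu^2r)^{-1/4}$ is below a small absolute constant.

Fix $k\le K$ and a point $\mathbf w$ with support size $s>r$. Put
$$\lambda=\lambda_k\ge\mu,\qquad\delta=\delta_s=(\mu^2s)^{-1/4},\qquad d=\lceil1/(\delta\mu)\rceil,$$
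and pad the matrices with zeros if $n\le d$. Since $K\mu\le1$, we have $d\ge K+1$. Also $\lambda_{d+1}\le\delta\mu$, $1/s=\delta^4\mu^2$ and $d^2\le4\delta^2s$.

Let $\mathbf P$ project onto $\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_d\}$, and let $\mathcal V$ consist of the moves with $\mathbf P\mathbf E\mathbf P=0$. Then $\dim\mathcal V\ge s-d^2\ge(1-4\delta^2)s$. Take
$$q(\mathbf h)=\|(\mathbf I-\mathbf P)\mathbf E\mathbf v_k\|^2/\lambda+\delta^2\|\mathbf E\|_F^2 .$$
Put $a_p=\mathbf v_k^\top\mathbf A_p\mathbf v_k$ and $b_p=\operatorname{Tr}((\mathbf I-\mathbf P)\mathbf A_p)$. The $2\times2$ principal minors of $\mathbf A_p$ in the eigenbasis are nonnegative, so $\|(\mathbf I-\mathbf P)\mathbf A_p\mathbf v_k\|^2\le a_pb_p$. Since $\sum_pw_pa_p=\lambda$ and $\sum_pw_pb_p\le T$, the Cauchy–Schwarz inequality gives
$$S\le\sum_pw_p\sqrt{a_pb_p/\lambda}+\delta\le\sqrt T+\delta .$$
Lemma A.1 yields a support-reducing move for which $y=\|\mathbf E\mathbf v_k\|$ and $e=\|\mathbf E\|$ satisfy
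$$y^2\le\lambda\,\frac{T+\mathcal O(\delta)}{s^2},\qquad y\le e=\mathcal O\Big(\frac1{\delta s}\Big)=\mathcal O(\delta^3\mu^2).$$

By (L) and $\mathbf P\mathbf E\mathbf P=0$, the eigenvalue $\lambda_{k+1}$ does not decrease. For (U), decompose $\mathbf z$ as in Section A.2 and put $\kappa=\lambda-\lambda_{d+1}-e\ge(1-\mathcal O(\delta))\lambda$. Then
$$\mathbf z^\top(\mathbf A+\mathbf E)\mathbf z-\lambda\le-g_k(\mathbf w)\|\mathbf z_1\|^2-\kappa\|\mathbf z_2\|^2+2\|\mathbf z_2\|\,(y+e\|\mathbf z_1\|).\tag{4}$$

If $g_k(\mathbf w)\le\delta/s$, the right side of (4) is at most $4e^2/\kappa=\mathcal O(\delta/s)$.

Otherwise $e^2/g_k(\mathbf w)=\mathcal O(\delta\mu^2)$. Maximizing over $\|\mathbf z_1\|$ and then over $\|\mathbf z_2\|$ bounds (4) by
$$\frac{y^2}{\kappa-e^2/g_k(\mathbf w)}\le\frac{T+\mathcal O(\delta)}{s^2}.$$

Thus each step either ends with gap $\mathcal O(\delta_s/s)$ or increases the gap by at most $(T+\mathcal O(\delta_s))/s^2$. Start from $k$ and $\mathbf w$ attaining $\Gamma$, and iterate until the support has size at most $r$. The theorem follows from $\delta_s\le\delta_r$ and $\sum_{s>r}s^{-2}\le1/r$. $\square$

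### A.4 Proof of Theorem 5.5

*Proof.* The statement $\Gamma=0$ asserts that there exist $\mathbf w\in\triangle$ and an ordered eigen-decomposition of $\mathbf A(\mathbf w)$ with $\prod_{k\le K}(\lambda_k-\lambda_{k+1})=0$. This proves membership.

For hardness, we use the fact that deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [17]. Homogenize with a variable $x_0$, and add the equation $x_0^2=\|\mathbf x\|^2+z^2$ with a new variable $z$. It follows that deciding whether rational quadratic forms $\mathbf Q_i$ on $\mathbb R^\ell$ have a common nonzero root is $\exists\mathbb R$-hard.

Let $\mathcal L$ be the affine space of symmetric matrices $\mathbf X$ with $\operatorname{Tr}\mathbf X=1$ and $\operatorname{Tr}(\mathbf Q_i\mathbf X)=0$ for all $i$. If $\mathcal L$ is empty, there is no root, and we output a fixed instance with $\Gamma>0$. Otherwise, multiply the standard basis of the symmetric matrices by $\pm\ell^2$ and project orthogonally onto $\mathcal L$. This gives rational matrices $\mathbf X_1,\dots,\mathbf X_m$ whose convex hull contains every $\mathbf X\in\mathcal L$ with $\|\mathbf X\|_F\le1$.

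Choose a rational $R\ge\max_p\|\mathbf X_p\|_F$ and define the affine map
$$\mathbf B(\mathbf X)=\operatorname{diag}(2R,\dots,KR)\oplus\begin{pmatrix}0&\operatorname{vec}(\mathbf X)^\top\\ \operatorname{vec}(\mathbf X)&0\end{pmatrix}\oplus\mathbf X\oplus\mathbf 0 .$$
The first block is empty when $K=1$, and the last pads the order to a power of two, $n_0$.

On the convex hull, the top $K$ eigenvalues of $\mathbf B(\mathbf X)$ are $KR>\dots>2R>\|\mathbf X\|_F$, and the next is $\lambda_{\max}(\mathbf X)$. So one of the first $K$ gaps vanishes exactly when $\lambda_{\max}(\mathbf X)=\|\mathbf X\|_F$, that is, when $\mathbf X=\mathbf x\mathbf x^\top$. The hull contains such a matrix if and only if the forms have a common nonzero root.

It remains to produce kernel matrices. Let $\mathbf H$ be a Hadamard matrix of order $n_0$, put $\mathbf B_p=\mathbf B(\mathbf X_p)/(8KR)$, and set
$$\mathbf K_p=\frac1{n_0}\begin{pmatrix}\mathbf H&\mathbf H\\ \mathbf H&-\mathbf H\end{pmatrix}\begin{pmatrix}\frac34\mathbf I+\mathbf B_p&0\\0&\frac14\mathbf I-\mathbf B_p\end{pmatrix}\begin{pmatrix}\mathbf H&\mathbf H\\ \mathbf H&-\mathbf H\end{pmatrix}^{\!\top}.$$
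Since $\|\mathbf B_p\|\le1/8$, this matrix is positive definite. Its diagonal equals $1$, because the two contributions of $\mathbf B_p$ cancel there. The outer factor is a multiple of an orthogonal matrix, and the top $n_0$ eigenvalues of any mixture come from the first block. Hence $\Gamma=0$ if and only if there is a common nonzero root. $\square$

### A.5 Proof of Theorem 5.6

*Proof.* Take a formula as in Gap-ETH, with distinct variables in each clause. Put $\Delta=3B$ and $\theta=\delta/(16\Delta)$. Fix an integer $j>\Delta$, assume $M\ge j$, and let $q=\lceil M/j\rceil$.

**Groups and labels.** Each clause shares variables with at most $\Delta$ others. By greedy coloring, we can split the clauses into $J$ groups of size at most $q$ such that the clauses in a group share no variable, with $2\le J\le2j$. In particular, $qJ\le4M$.

Join every two occurrences of the same variable by an edge, and call the edge set $\mathcal E$. On the groups, these edges form a loopless multigraph of maximum degree at most $\Delta q$. Fix a proper edge coloring of it with $L=2\Delta q$ colors.

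A *label* $p$ of a group $v$ selects a satisfying assignment for each clause of $v$. There will be one kernel per label, so $m\le J7^q$. Define $\mathbf b_p\in\mathbb R^{\mathcal E}$ to be zero on edges not incident to $v$. On an incident edge, it equals $\pm L^{-1/2}$ according to the value that $p$ gives to the endpoint in $v$.

Put $Y=4|\mathcal E|/(LJ)\le1$. If one label is chosen in each group, the average of their vectors has squared norm $4/(LJ^2)$ times the number of edges whose endpoints agree. For a satisfiable formula, this can equal $Y/J$.

In the other case, assign each variable the value of its first occurrence. Every violated clause meets a disagreeing edge, so at least $\delta M/2$ edges disagree. The squared norm is then at most $(Y-4\theta)/J$. We may therefore assume $Y\ge4\theta$, since otherwise the formula must be satisfiable.

**Two competing quadratic forms.** Let $\mathbf f_1,\dots,\mathbf f_J$ be the standard basis of $\mathbb R^J$, with mean $\bar{\mathbf f}$. Put $\Lambda=2/\sqrt\theta$, and for a label $p$ of group $v$ set
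$$\mathbf a_p=\Lambda(\mathbf f_v-\bar{\mathbf f})+\sqrt{Y-\theta}\;\bar{\mathbf f}.$$
For $\mathbf w\in\triangle$, let $\bar{\mathbf a}=\sum_pw_p\mathbf a_p$ and $\bar{\mathbf b}=\sum_pw_p\mathbf b_p$. Write the total weight of group $v$ as $1/J+t_v$. Then
$$\|\bar{\mathbf a}\|^2=\Lambda^2\|\mathbf t\|^2+(Y-\theta)/J\ge3\theta/J .$$

For a satisfiable formula, some $\mathbf w$ has $\|\bar{\mathbf a}\|^2\le(1-\theta)\|\bar{\mathbf b}\|^2$.

In the other case, write $\bar{\mathbf b}=\sum_v(1/J+t_v)\bar{\mathbf b}_v$, where $\bar{\mathbf b}_v$ lies in the convex hull of the vectors of group $v$. Convexity gives $\|\sum_v\bar{\mathbf b}_v/J\|^2\le(Y-4\theta)/J$. The degree bound gives $\|\sum_vt_v\bar{\mathbf b}_v\|^2\le(2\Delta q/L)\|\mathbf t\|^2=\|\mathbf t\|^2$. Hence, for every $\mathbf w$,
$$\|\bar{\mathbf b}\|^2\le(1+\theta)\frac{Y-4\theta}J+\Big(1+\frac1\theta\Big)\|\mathbf t\|^2\le(1-2\theta)\|\bar{\mathbf a}\|^2 .\tag{5}$$

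**The matrices.** Extend $\mathbb R^J\oplus\mathbb R^{\mathcal E}$ by new orthonormal vectors $\mathbf u,\mathbf u',\mathbf o_1,\dots,\mathbf o_{K-1}$. Put $\kappa=\theta/4$, $\eta=\sqrt\kappa/(2\Lambda)$ and $c=1/(8+(K+1)^2)$, and define
$$\mathbf A_p=c\Big[(\mathbf u+\eta\mathbf a_p)(\mathbf u+\eta\mathbf a_p)^\top+(\mathbf u'+\eta\mathbf b_p)(\mathbf u'+\eta\mathbf b_p)^\top+\sum_{i<K}(i+2)\mathbf o_i\mathbf o_i^\top\Big].$$

Consider the first block of $\mathbf A(\mathbf w)/c$. Its compression to $\mathbf u^\perp$ is $\boldsymbol\Sigma=\eta^2\sum_pw_p\mathbf a_p\mathbf a_p^\top$, which has trace at most $\kappa$. So its second eigenvalue is at most $\kappa$, and its top eigenvalue $\lambda_a$ lies in $[1,1+\kappa]$. The eigenvalue equation reads $\lambda_a-1=\eta^2\bar{\mathbf a}^\top(\lambda_a\mathbf I-\boldsymbol\Sigma)^{-1}\bar{\mathbf a}$. Therefore
$$(1-\kappa)\eta^2\|\bar{\mathbf a}\|^2\le\lambda_a-1\le(1+2\kappa)\eta^2\|\bar{\mathbf a}\|^2 .\tag{6}$$
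The same bounds hold for the top eigenvalue $\lambda_b$ of the second block, with $\bar{\mathbf b}$ in place of $\bar{\mathbf a}$. It follows that $g(\mathbf w)=c|\lambda_a-\lambda_b|$.

For a satisfiable formula, (6) gives $\lambda_b>\lambda_a$ at some $\mathbf w$. At a vertex of $\triangle$ we have $\|\bar{\mathbf a}\|^2\ge\Lambda^2/2\ge8$ and $\|\bar{\mathbf b}\|\le1$, so $\lambda_a>\lambda_b$ there. By continuity, $\Gamma=0$.

In the other case, (5) and (6) give $\lambda_a-\lambda_b\ge\theta\eta^2\|\bar{\mathbf a}\|^2$ everywhere. Thus $\Gamma\ge6\varepsilon$, where $\varepsilon=c\theta^2\eta^2/(4j)$.

**Unit diagonal.** Use the sample set $[L]\times[n_0]$, where $n_0$ is the smallest power of two exceeding both $2/\varepsilon$ and the number of basis vectors. Represent the basis vectors by distinct columns of a Hadamard matrix of order $n_0$, viewed as functions of the second index. For an edge, also multiply by $\sqrt L$ times the indicator that the first index equals the color of that edge. These functions are orthonormal under the uniform measure.

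Since the coloring is proper, $\mathbf b_p$ becomes a function bounded by $1$. Also, $\mathbf a_p$ becomes a function bounded by $2\Lambda$. So $\mathbf A_p$ is represented by a kernel matrix with diagonal below $1$. Round the coefficients in the feature functions to nearby rationals, and then raise the diagonal to $1$. The second operation changes each gap by at most $1/n\le\varepsilon/2$, and the rounding can be made equally harmless.

The two cases now have $\Gamma\le\varepsilon$ and $\Gamma\ge5\varepsilon$, so an estimate within $\varepsilon$ separates them. We have $1/\varepsilon=\Theta(j)$ and $mn\le7^{M/j}\operatorname{poly}(M)$. For a large enough constant $j$, an algorithm with running time $f(\varepsilon)(mn)^{o(1/\varepsilon)}$ would thus take time $\mathcal O(2^{\beta M})$, including the reduction. This contradicts Gap-ETH. $\square$

### A.6 Proofs of Theorems 6.1 and 6.2

Let $\rho\in(0,1)$ be rational, and draw signs $\sigma_1,\dots,\sigma_m$ as follows. With probability $\rho$, they all equal one uniform sign. Otherwise, they are independent and uniform. Further signs, denoted by $\tau$ or $\tau_i$, are uniform and independent of everything else.

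All probabilities are rational, so a finite dataset has exactly this distribution. The nonzero eigenvalues of its normalized kernel matrices are those of the corresponding integral operators. Primes refer to the second argument of a kernel.

We have $\mathbb E\sigma_p=0$ and $\mathbb E\sigma_p\sigma_q=\rho$ for $p\ne q$. Hence the kernel $\sum_pw_p\sigma_p\sigma_p'$ has the same nonzero eigenvalues $\nu_1\ge\nu_2\ge\cdots$ as the matrix
$$(1-\rho)\operatorname{diag}(\mathbf w)+\rho\sqrt{\mathbf w}\sqrt{\mathbf w}^\top .$$
They satisfy
$$\rho+(1-\rho)\|\mathbf w\|^2\le\nu_1\le1,\qquad\nu_2\le(1-\rho)\max_pw_p\le(1-\rho)\nu_1 .\tag{7}$$
The lower bound on $\nu_1$ uses the test vector $\sqrt{\mathbf w}$, and it is an equality for uniform weights. The upper bound is the trace. The bounds on $\nu_2$ follow from interlacing and from the fact that the diagonal entries are $w_p$.

*Proof of Theorem 6.1.* Take $m=2r$, $\rho=1/2$ and $\theta=1/(8K)$. Set $\theta_i=\theta(2-i/K)$ for $1\le i\le K-2$, and $\theta_{K-1}=\theta(1+1/m)/2$. Define
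$$k_p=\frac{1+\theta\sigma_p\sigma_p'}{1+\theta}\prod_{i=1}^{K-1}\frac{1+\theta_i\tau_i\tau_i'}{1+\theta_i}.$$
For signs $\sigma,\sigma'$, we have $\frac{1+\theta\sigma\sigma'}{1+\theta}=\exp(-c(\sigma-\sigma')^2)$ with $4c=\log\frac{1+\theta}{1-\theta}$. So $k_p$ is the Gaussian kernel of the view $(\sigma_p,\tau_1,\dots,\tau_{K-1})$, after its coordinates are rescaled. The product $Z$ of the denominators is at most $(1+2\theta)^K\le e^{1/4}$.

By independence, the nonzero eigenvalues of $Z\mathbf A(\mathbf w)$ are the products of one of $1,\theta\nu_1,\theta\nu_2,\dots$ with a subset of the $\theta_i$. A product with at least two factors other than $1$ is at most $4\theta^2\le\theta/4$. By (7), the top $K$ eigenvalues are therefore
$$1>\theta_1>\dots>\theta_{K-2}>\theta\nu_1,$$
with consecutive differences at least $\theta/K$. The next eigenvalue lies between $\theta_{K-1}$ and $\max\{\theta_{K-1},\theta\nu_1/2\}$.

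For uniform weights, $\theta\nu_1=\theta_{K-1}$, so $\Gamma=0$. For $\mathbf w\in\triangle_r$, we have $\|\mathbf w\|^2\ge1/r$, so the $K$-th gap of $Z\mathbf A(\mathbf w)$ is at least $\theta/(4r)$. Since $4r\ge K$, we obtain $\Gamma_r\ge\theta/(4rZ)\ge1/(42Kr)$. $\square$

*Proof of Theorem 6.2.* Put $a_0=a+b/m$, so that $a_0+a+b=1$. Take $\rho=a/(a+b)$ and
$$k_p=a_0\,\tau\tau'+(a+b)\,\sigma_p\sigma_p' .$$
The kernels span $m+1$ dimensions. The nonzero eigenvalues of a mixture are $a_0$ and the nonzero numbers $(a+b)\nu_j$.

By (7), $(a+b)\nu_1\ge a+b\|\mathbf w\|^2\ge a_0$, with equality throughout for uniform weights. This gives $\Gamma=0$, $\mu\ge a$ and $T\le1-2a_0\le b$.

Also by (7), $(a+b)(\nu_1-\nu_2)\ge a\nu_1\ge a^2$. Hence
$$g(\mathbf w)\ge\min\{b(\|\mathbf w\|^2-1/m),\,a^2\},$$
and $\|\mathbf w\|^2\ge1/r$ on $\triangle_r$. $\square$
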